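\documentclass{amsart}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\ff}[1]{^{\downarrow #1}}
\newcommand{\jc}{\circledast}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Finite free convolution on symmetric spaces of type $BC$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Jacobi convolution, an operation on polynomials of degree $d\ge2$ with parameters $a>0$ and $b\ge0$. It replaces the rectangular finite free convolution when flat matrix space is replaced by a curved space with root system $BC_d$. In the noncompact geometry, we prove that it preserves nonpositive roots whenever $a-b\in\{0,\dots,d-2\}\cup[d-2,\infty)$. This is the exact range for real-rootedness if one factor may also have roots in $[1,\infty)$. In the compact geometry with $b\le1$, it preserves roots in $[0,1]$ if and only if $a-b\in\{0,\dots,d-1\}\cup[d-1,\infty)$. It does so in every degree if and only if $b\le1$ and $a-b$ is a nonnegative integer. As a consequence, expected characteristic polynomials of randomly rotated products are real-rooted on every irreducible symmetric space of type $B_d$, $C_d$ or $BC_d$, apart from two compact symplectic families. The flat limit recovers real-rootedness of the rectangular convolution for every real parameter $n>-1$.
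\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Join two segments of lengths $r$ and $r'$ at a uniformly random angle, and let $R$ be the distance between their free ends. In the plane $\E[R^2]=r^2+r'^2$, while on the sphere $\E[\cos R]=\cos r\cos r'$. Finite free probability can be viewed as the higher-rank theory of such identities. A distance becomes a list of eigenvalues or singular values, stored as the roots of a polynomial, and the averaging is performed on the polynomial. The basic theorems assert that the averaged polynomial again has real roots, so that it still describes a distance.

For sums and products of square matrices, these theorems are due to Walsh \cite{Walsh} and Szeg\H{o} \cite{Szego}, and their random matrix meaning was found by Marcus, Spielman and Srivastava \cite{MSS}. Sums of $d\times(d+n)$ matrices lead to the \emph{rectangular convolution} $\boxplus_d^n$. Gribinski and Marcus \cite{GM} proved that it preserves nonnegative roots, and Perales \cite{Perales} recently settled the conjecture that the same holds for all real $n>-1$.

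Cuenca and McSwiggen \cite{CM} studied the heat flow associated with $\boxplus_d^n$, which is generated by $x\partial_x^2+(n+1)\partial_x$. They identified it with a frozen Dunkl process of type $BC$ and with the expansion of group orbits by mean curvature, and they proposed looking for a theory of polynomial convolutions attached to root systems. Flat space sees only one combination of the three multiplicities of $BC_d$. The remaining freedom becomes visible in curved space, where the generator deforms to the Jacobi operator
\[
\cL=\cL^{(a,b)}=x(1-x)\partial_x^2+\big(a-(a+b)x\big)\partial_x,\qquad a>0,\quad b\ge0.
\]
This paper is about the roots of the corresponding convolution.

Put $\lambda_n=n(n+a+b-1)$ and $\cL_n=\cL+\lambda_n$, so that $\cL_nx^n=n(n+a-1)x^{n-1}$. Every $q$ in the space $\R_d[x]$ of polynomials of degree at most $d$ can therefore be written as $q=\phi(\cL)x^d$ for some polynomial $\phi$. The \emph{Jacobi convolution} is
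\begin{equation}\label{eq:def}
p\jc q=\phi(\cL)\,p,\qquad p,q\in\R_d[x].
\end{equation}
Equivalently, write $x^d=P_0+\dots+P_d$, where $P_n$ is a multiple of the Jacobi polynomial satisfying $\cL P_n=-\lambda_nP_n$, and expand $p=\sum_n\hat p(n)P_n$. Then $\jc$ multiplies the coefficients $\hat p(n)$. It is commutative and associative, has unit $x^d$, and preserves monic polynomials of degree $d$. Algebraically it is one of the convolutions defined by cyclic operators, which are treated by Mart\'inez-Finkelshtein, Morales, Perales and Wolfs \cite{MMPW}, with the Jacobi operator among their examples. As they stress, the algebra does not determine the location of the roots.

To see the geometry, let $G/K$ be an irreducible, simply connected Riemannian symmetric space whose restricted root system is of type $B_d$, $C_d$ or $BC_d$. Write the positive roots as $r_i$, $2r_i$ and $r_i\pm r_j$, with multiplicities $\m_1$, $\m_2$ and $\m_3$. To an element $g\in G$ with radial coordinates $r_1,\dots,r_d$ we attach the \emph{characteristic polynomial}
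\[
\chi_g(x)=\prod_{i=1}^d(x-x_i),\qquad
x_i=\begin{cases}\sin^2r_i,&G\text{ compact},\\-\sinh^2r_i,&G\text{ noncompact}.\end{cases}
\]
On a Grassmannian, for example, the $r_i$ are principal angles. If $k\in K$ is Haar distributed, then
\begin{equation}\label{eq:expected}
\E\big[\chi_{g_1kg_2}\big]=\chi_{g_1}\jc\chi_{g_2},\qquad
a=\frac{\m_1+\m_2+1}{\m_3},\quad b=\frac{\m_2+1}{\m_3};
\end{equation}
see Proposition \ref{prop:expected}. Let $\cP_d(I)$ denote the set of monic polynomials of degree $d$ with all roots in $I$. The existence of a finite free convolution in the two curved geometries then comes down to whether $\cP_d((-\infty,0])$ and $\cP_d([0,1])$ are closed under $\jc$.

\subsection{Overview and main results}

Write $\nu\ff j=\nu(\nu-1)\cdots(\nu-j+1)$. The answers involve the \emph{Wallach sets}
\[
\cW_m=\{\nu\in\R \ | \ \nu\ff j\ge0\text{ for }0\le j\le m\},
\]
familiar from analysis on symmetric cones \cite{FK}. For $m\ge1$ we have $\cW_m=\{0,1,\dots,m-1\}\cup[m-1,\infty)$.

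\begin{theorem}\label{thm:noncompact}
Let $d\ge2$, $a>0$ and $b\ge0$. The following are equivalent:
\begin{enumerate}
\item $p\jc q$ is real-rooted for all $p\in\cP_d(\R\setminus(0,1))$ and $q\in\cP_d((-\infty,0])$;
\item $a-b\in\cW_{d-1}$.
\end{enumerate}
In this case $p\jc q$ has as many roots as $p$ in each of $(-\infty,0]$ and $[1,\infty)$. In particular, $\cP_d((-\infty,0])$ is then closed under $\jc$.
\end{theorem}

\begin{theorem}\label{thm:compact}
Let $d\ge2$, $a>0$ and $b\ge0$.
\begin{enumerate}
\item If $b\le1$, then $\cP_d([0,1])$ is closed under $\jc$ if and only if $a-b\in\cW_d$.
\item If $a=b$, then $\cP_d([0,1])$ is closed under $\jc$ if and only if $b\le1$.
\item The sets $\cP_d([0,1])$ are closed under $\jc$ for all $d$ simultaneously if and only if $b\le1$ and $a-b$ is a nonnegative integer.
\end{enumerate}
\end{theorem}

The parameter $b$ disappears in the flat limit. The case $a=b$ of Theorem \ref{thm:noncompact} therefore already contains the theorems of Gribinski--Marcus and Perales (Remark \ref{rem:flat}). On the other hand, Theorem \ref{thm:compact} shows that in positive curvature the convolution does not preserve roots for arbitrary multiplicities. For the multiplicities that occur in geometry, the two theorems give a complete answer.

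\begin{corollary}\label{cor:spaces}
Let $G/K$ be as above, with $d\ge2$. If $G$ is noncompact, then $\E[\chi_{g_1kg_2}]\in\cP_d((-\infty,0])$ for all $g_1,g_2\in G$. If $G$ is compact, then $\E[\chi_{g_1kg_2}]\in\cP_d([0,1])$ for all $g_1,g_2$ if and only if $(\m_1,\m_2,\m_3)$ is neither $(0,1,1)$ nor $(0,2,2)$. These are the multiplicities of $\mathrm{Sp}(d)/\mathrm{U}(d)$ and of $\mathrm{Sp}(d)$.
\end{corollary}

The closest results in harmonic analysis are the positive product formulas of R\"osler \cite{Rosler} and Remling--R\"osler \cite{RR}, for multiplicities interpolating those of Grassmannians. Positivity of a product formula does not by itself make an expected polynomial real-rooted. Wallach sets appear as an obstruction in the work of R\"osler and Voit on Sonine formulas \cite{RV}, and our necessary conditions on $a-b$ are of the same kind.

In Section \ref{sec:char} we prove \eqref{eq:expected} and encode convolution with $q$ in a linear functional $\ell_q$ on polynomials in two variables.

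In Section \ref{sec:stable} we reduce real-rootedness to the stability of $d+1$ bivariate polynomials, the symbols of $\ell_q$. We show that their stability can be tested along three pencils of lines. When $a=b$, two of the pencils are handled by the Grace--Walsh--Szeg\H{o} theorem in either geometry.

Sections \ref{sec:noncompact} and \ref{sec:compact} treat the third pencil. Along it the two factors of the convolution can exchange roles, which reduces the problem to the polynomials $q$ whose roots are all at the ends of the interval. These are handled by induction on $d$ in the noncompact case, and by a deformation argument for an Appell polynomial in the compact case.

In Section \ref{sec:further} we return to heat flows and mean curvature, and list the cases that remain open.

\section{Equivalent characterizations}\label{sec:char}

This section gives three descriptions of $\jc$. Throughout the paper we write
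\[
A=d+a-1,\qquad B=d+b-1.
\]

\subsection{Operator formula}

A direct calculation, valid for all real $a$ and $b$, gives
\begin{equation}\label{eq:bernstein}
\cL_{i+j}\big[x^i(1-x)^j\big]=i(i+a-1)\,x^{i-1}(1-x)^j+j(j+b-1)\,x^i(1-x)^{j-1}.
\end{equation}
In particular $\cL_{d-r+1}\cdots\cL_d\,x^d=d\ff rA\ff r\,x^{d-r}$. Hence for $q=\sum_rq_rx^{d-r}$,
\begin{equation}\label{eq:operator}
p\jc q=\sum_{r=0}^d\frac{q_r}{d\ff rA\ff r}\,\cL_{d-r+1}\cdots\cL_d\,p.
\end{equation}
This expression is continuous in $p$, $q$, $a>0$ and $b\ge0$.

\begin{remark}\label{rem:flat}
Multiply the roots of $p$ and $q$ by $-\varepsilon$, convolve, and divide the roots of the result by $-\varepsilon$. As $\varepsilon\to0$, each $\cL_n$ in \eqref{eq:operator} is replaced by $x\partial_x^2+a\partial_x$. The limit is
\[
\sum_{i+j\le d}\frac{d\ff{(i+j)}}{d\ff id\ff j}\,\frac{A\ff{(i+j)}}{A\ff iA\ff j}\,p_iq_j\,x^{d-i-j}=p\boxplus_d^{a-1}q.
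\]
Theorem \ref{thm:noncompact} with $b=a$ thus shows that $\boxplus_d^n$ preserves nonnegative roots for all real $n>-1$.
\end{remark}

\subsection{Expected characteristic polynomials}

\begin{proposition}\label{prop:expected}
The identity \eqref{eq:expected} holds.
\end{proposition}

\begin{proof}
In the compact case, the volume of the $K$-orbit with radial coordinates $r$ is proportional to
\begin{equation}\label{eq:vol}
\prod_i|\sin r_i|^{\m_1}|\sin2r_i|^{\m_2}\prod_{i<j}|\sin(r_i-r_j)\sin(r_i+r_j)|^{\m_3}.
\end{equation}
In the variables $x_i$, and with $a,b$ as in \eqref{eq:expected}, the radial Laplacian is therefore
\[
\Delta=4\sum_ix_i(1-x_i)\partial_{x_i}^2+2\m_3\sum_i\frac{(\cL p)(x_i)}{p'(x_i)}\,\partial_{x_i},\qquad p(x)=\prod_i(x-x_i).
\]
In the noncompact case only the overall sign changes. Since $p$ is affine in each $x_i$, we get $\Delta p=-2\m_3\cL_dp$: both sides have degree less than $d$ in $x$, and they agree at each $x_i$.

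Thus $\hat p(n)$, as a function of $x_1,\dots,x_d$, is an eigenfunction of $\Delta$, and these $d+1$ eigenvalues are distinct. By \eqref{eq:operator}, $\hat p(n)$ is a combination of the elementary symmetric functions $e_0,\dots,e_{d-n}$ in which $e_{d-n}$ occurs, and it equals $1$ at the origin. It is therefore the normalized Heckman--Opdam polynomial of the partition $(1^{d-n})$, which is a spherical function on both $G/K$ and its dual \cite{HS}. Spherical functions satisfy $\E[\varphi(g_1kg_2)]=\varphi(g_1)\varphi(g_2)$, and \eqref{eq:expected} follows.
\end{proof}

\subsection{Two-variable formulation}

For $i+j\le d$, let $M_{ij}$ be the linear functional on $\R_d[x]$ with $M_{ij}\big((x-v)^d\big)=(1-v)^iv^j$ for all $v$. For $q\in\R_d[x]$, define a linear functional $\ell_q$ on polynomials in $s,t$ of total degree at most $d$ by
\[
\ell_q(s^it^j)=\omega_{ij}M_{ij}(q),\qquad\omega_{ij}=\frac{(B-i)\ff j}{A\ff j}.
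\]
The weights $\omega_{ij}$ are positive when $b>0$. For $q=\prod_k(x-v_k)$ we have
\begin{equation}\label{eq:moments}
\ell_q(s^it^j)=\omega_{ij}\,\frac{i!\,j!\,(d-i-j)!}{d!}\,[s^it^j]\prod_{k=1}^d\big(1+(1-v_k)s+v_kt\big),
\end{equation}
because both sides are symmetric and multiaffine in the $v_k$ and agree on the diagonal.

We also need the operators
\[
\Omega=A\partial_s-B\partial_t+(s-t)\partial_s\partial_t,\qquad\cG=(s-t)\Omega-\lambda_d.
\]
A superscript $(d)$ will indicate the degree when it varies; $a$ and $b$ stay fixed.

\begin{proposition}\label{prop:two}
Let $q=\phi(\cL)x^d$.
\begin{enumerate}
\item For every $f$ of degree at most $d$, we have $\ell_q(f)=[\phi(\cG)f](1,0)$.
\item For $p=\prod_k(x-u_k)$,
\begin{equation}\label{eq:two}
(p\jc q)(x)=\ell_q\Big[\prod_{k=1}^d\big(x-1+(1-u_k)s+u_kt\big)\Big].
\end{equation}
\item If $\deg q<d$, then $\ell_q^{(d)}(f)=\frac1{dA}\,\ell_q^{(d-1)}(\Omega^{(d)}f)$.
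\end{enumerate}
\end{proposition}

\begin{proof}
On monomials,
\begin{equation}\label{eq:Omega}
\Omega(s^it^j)=i(A-j)s^{i-1}t^j-j(B-i)s^it^{j-1}.
\end{equation}
Applying $\cL_d$ to $(x-v)^d$ in the variable $x$ has the same effect as applying $\cL^{(-A,-B)}$ in the variable $v$. Consequently
\begin{multline*}
M_{ij}(\cL_dq)=(Ai+Bj-2ij)M_{ij}(q)\\
-j(A-j+1)M_{i+1,j-1}(q)-i(B-i+1)M_{i-1,j+1}(q).
\end{multline*}
Multiply by $\omega_{ij}$ and use $(A-j+1)\omega_{ij}=(B-i)\omega_{i+1,j-1}$. Comparison with \eqref{eq:Omega} gives $\ell_{\cL q}=\ell_q\circ\cG$. Since $\ell_{x^d}$ is evaluation at $(1,0)$, this proves (1).

The map $P(s,t)\mapsto P(x,x-1)$ identifies homogeneous polynomials of degree $d$ with $\R_d[x]$. By \eqref{eq:bernstein} and \eqref{eq:Omega}, it takes $\cG$ to $\cL$. It also takes $P=\prod_k((1-u_k)s+u_kt)$ to $p$. The operator $\cG$ commutes with simultaneous translations of $s$ and $t$, so the right-hand side of \eqref{eq:two} equals
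\[
\ell_q\big[P(s+x-1,t+x-1)\big]=[\phi(\cG)P](x,x-1)=[\phi(\cL)p](x).
\]
This proves (2).

For (3), write $q=\psi(\cL)x^{d-1}=\frac1{dA}\psi(\cL)\cL_dx^d$. By (1), $dA\,\ell_q(f)$ is the value of $\psi(\cG)[(s-t)\Omega f]$ at $(1,0)$. The product rule and $\lambda_d-\lambda_{d-1}=A+B$ give $\cG^{(d)}[(s-t)g]=(s-t)\cG^{(d-1)}g$. Now apply (1) in degree $d-1$.
\end{proof}

Formula \eqref{eq:two} is in the spirit of Bateman's bilinear sum for Jacobi polynomials, from which Koornwinder derived their product formula \cite{Koornwinder}.

\section{Stability criteria}\label{sec:stable}

Here we assemble the tools used in both geometries.

\subsection{Background}

Let $\HH$ be the open upper half-plane. A polynomial is \emph{stable} if it does not vanish when all of its variables lie in $\HH$. For a real polynomial in one variable, this means real-rooted. We use the following standard facts.
\begin{enumerate}
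\item[(S1)] Derivatives, real specializations, and limits in bounded degree of stable polynomials are stable or zero \cite{Wagner}.
\item[(S2)] (Grace--Walsh--Szeg\H{o}.) Let $H$ be an open half-plane. A symmetric multiaffine polynomial with no zeros on the diagonal of $H^n$ has no zeros in $H^n$ \cite{Wagner}.
\item[(S3)] The homogenization of a stable polynomial with nonnegative coefficients is stable \cite[Theorem 4.5]{BBL}.
\item[(S4)] Let $F(x,y)$ be a real polynomial such that $F(\cdot,y)$ is real-rooted for all real $y$ near $y_0$, and let $x_0$ be a root of $F(\cdot,y_0)$ of multiplicity $e$. Then near $(x_0,y_0)$, $F$ is a nonvanishing analytic function times $\prod_{i=1}^e(x-x_i(y))$, with analytic $x_i$. In particular, $F$ vanishes to order $e$ at $(x_0,y_0)$.
\end{enumerate}
The last fact is Rellich's observation that Puiseux branches which are real on both sides of $y_0$ contain no fractional powers \cite{Rellich}.

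We also recall the location of the roots of certain Jacobi polynomials. For $N>m-1$ and $\nu=N-c$, Vandermonde's identity gives
\begin{equation}\label{eq:J}
\begin{split}
J_m^{c,N}(\xi)&:=\sum_{j=0}^m(-1)^j\binom mj\frac{c\ff j}{N\ff j}\,\xi^{m-j}\\
&\phantom{:}=\frac1{N\ff m}\sum_{j=0}^m\binom mjc\ff{(m-j)}\nu\ff j\,\xi^j(\xi-1)^{m-j}.
\end{split}
\end{equation}

\begin{lemma}\label{lem:jacobi}
Let $m\ge1$ and $c,N>m-1$. The roots of $J_m^{c,N}$ lie in $(0,1]$ if $\nu\in\cW_m$, and in $(0,\infty)$ if $\nu\in\cW_{m-1}$.
\end{lemma}

\begin{proof}
The case $m=1$ is clear, so let $m\ge2$; then $\nu\ge0$. The second sum in \eqref{eq:J} equals $(-1)^m\xi^{m-c}(1-\xi)^{m-\nu}\partial_\xi^m[\xi^c(1-\xi)^\nu]$. By Rolle's theorem it has at least $\min(m,\lceil\nu\rceil)$ roots in $(0,1)$. If $\nu<m$ is an integer, it also has a root of order $m-\nu$ at $1$. This proves the first claim. If $m-2<\nu<m-1$, then $m-1$ roots are real, hence all are. They are positive because the coefficients alternate in sign.
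\end{proof}

\subsection{Stable functionals}

Let $\ell$ be a real linear functional on polynomials in $s,t$ of degree at most $d$. We call $\ell$ \emph{stable} if
\begin{equation}\label{eq:H}
\ell\Big[\prod_{k=1}^d(z_k+\alpha_ks+\beta_kt)\Big]
\end{equation}
is stable in $z_1,\dots,z_d$ whenever $\alpha_k,\beta_k\ge0$ and $\alpha_k+\beta_k>0$. The \emph{symbols} of $\ell$ are the polynomials
\[
\ell\big[(X+s)^l(Y+t)^m\big],\qquad l+m=d.
\]
The convexity argument in the next proof follows the one used by Perales \cite[Lemma 3 and Theorem 4]{Perales}.

\begin{lemma}\label{lem:symbols}
Suppose that, for some $r\le d$, $\ell$ vanishes in degrees less than $r$ and is positive on every monomial of degree $r$. If all symbols of $\ell$ are stable, then $\ell$ is stable.
\end{lemma}

\begin{proof}
If $r=d$, then \eqref{eq:H} is a positive constant, so let $r<d$. Rescale so that $\alpha_k+\beta_k=1$, and induct on the number of $k$ with $\alpha_k\beta_k>0$. If there are none, then \eqref{eq:H} is the polarization of a symbol, and (S2) applies to each of the two groups of variables.

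Otherwise, say $\alpha_1\beta_1>0$, and write \eqref{eq:H} as $z_1K+\alpha_1L+\beta_1L'$, where $K,L,L'$ depend on $z_2,\dots,z_d$. By induction, $z_1K+L$ and $z_1K+L'$ are stable. The hypothesis on $\ell$ gives $K\not\equiv0$, so $K$ is stable by (S1). On $\HH^{d-1}$ the ratios $L/K$ and $L'/K$ therefore have nonnegative imaginary part. The same is true of their convex combination.
\end{proof}

Write $\tilde\ell_q(f)=\ell_q(f(s,-t))$. The compact case concerns $\ell_q$, and the noncompact case concerns $\tilde\ell_q$. Both reduce to $a=b$.

\begin{lemma}\label{lem:split}
Let $a,b>0$ with $a-b\in\cW_{d-1}$, and let $q$ be monic of degree $d$. If $\ell_q$ is stable for the parameters $(b,b)$, then it is stable for the parameters $(a,b)$. The same holds for $\tilde\ell_q$.
\end{lemma}

\begin{proof}
We have $\ell_q^{(a,b)}=\ell_q^{(b,b)}\circ\Sigma$, and likewise for $\tilde\ell_q$, where $\Sigma$ multiplies $s^it^j$ by $B\ff j/A\ff j$. Moreover,
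\begin{equation}\label{eq:split}
\Sigma\big[(X+s)^l(Y+t)^m\big]=(X+s)^l\prod_{i=1}^m(Y+\xi_it),
\end{equation}
where the $\xi_i$ are the roots of $J_m^{B,A}$. They are positive by Lemma \ref{lem:jacobi}. So the symbols for $(a,b)$ are stable, and Lemma \ref{lem:symbols} applies with $r=0$.
\end{proof}

\subsection{Three pencils of lines}

\begin{lemma}\label{lem:pencils}
Let $S(X,Y)=\sum_{i\le l,\,j\le m}c_{ij}X^iY^j$ with all $c_{ij}>0$. If
\[
S(z,c),\qquad S(c,z),\qquad S(z,cz)
\]
are real-rooted in $z$ for every $c>0$, then $S$ is stable.
\end{lemma}

\begin{proof}
Fix $c>0$ and consider the line $Y=-cX$. For $Y\ge0$, the polynomial $S(\cdot,Y)$ has $l$ negative roots $X_1(Y)\ge\dots\ge X_l(Y)$. They are continuous in $Y$, and they are bounded because the ratios of the coefficients are bounded. Hence each function $Y+cX_i(Y)$ vanishes at some $Y>0$. If $e$ of these branches meet the line at the same point, then $S$ vanishes there to order at least $e$, by (S4). So $S(z,-cz)$ has at least $l$ negative roots, counted with multiplicity. In the same way it has at least $m$ positive roots. Its degree is $l+m$, so it is real-rooted.

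Together with the third hypothesis and continuity, this shows that $S$ is real-rooted on every real line through the origin. Thus $h^{l+m}S(X/h,Y/h)$ is hyperbolic with respect to $(h,X,Y)=(1,0,0)$. By G\aa rding's theorem \cite{Garding}, it is hyperbolic with respect to every vector in the same connected component of the complement of its real zero set. Since the coefficients are positive, this component contains $(0,\eta,\eta')$ for all $\eta,\eta'>0$. Hyperbolicity in these directions says that $S$ has no zeros in $\HH^2$.
\end{proof}

For the rest of this section let $a=b>0$, so that $A=B$. The Chu--Vandermonde identity gives
\[
\omega_{ij}=\frac{B\ff{(i+j)}}{B\ff iB\ff j}=\sum_r(-1)^r\frac{i\ff rj\ff r}{r!\,B\ff r}.
\]
It follows that, for $l+m\le d$,
\begin{multline}\label{eq:scalar}
\sum_{i,j}\binom li\binom mj\omega_{ij}\,\alpha^i\beta^jX^{l-i}Y^{m-j}\\
=\sum_r(-1)^r\frac{l\ff rm\ff r}{r!\,B\ff r}(\alpha\beta)^r(X+\alpha)^{l-r}(Y+\beta)^{m-r}.
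\end{multline}

\begin{proposition}\label{prop:grace}
Let $a=b>0$ and $q\in\cP_d(\R)$, and let $S$ be a symbol of $\ell_q$. For $c>0$, each of $S(z,c)$, $S(c,z)$ and $S(z,-cz)$ is real-rooted or zero.
\end{proposition}

\begin{proof}
The symbol is symmetric and multiaffine in the roots $v_1,\dots,v_d$ of $q$. When all of them equal $v$, it is \eqref{eq:scalar} with $\alpha=1-v$ and $\beta=v$. This is a product of factors $X+1-v$, $Y+v$ and
\[
Q=(X+1-v)(Y+v)-\xi v(1-v),
\]
where $\xi$ runs over the roots of $J_{\min(l,m)}^{\max(l,m),B}$. Since $B-\max(l,m)>\min(l,m)-1$, Lemma \ref{lem:jacobi} gives $\xi\in(0,1]$. By (S2) and (S1), it suffices to show that on each of the three lines no factor vanishes when $z\in\HH$ and $v$ lies in a fixed one of the half-planes $\pm\HH$. For the linear factors this will be evident.

For $(X,Y)=(z,c)$, take $v\in-\HH$. Then
\[
\frac Q{c+v}=z+1-\xi(1+c)-(1-\xi)v+\frac{\xi c(1+c)}{c+v}\in\HH.
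\]
The line $(c,z)$ follows by the symmetry $v\mapsto1-v$. For $(X,Y)=(z,-cz)$, take $v=-w$ with $w\in\HH$. With $\gamma^2=\xi(1-\xi)/c$, we have
\[
-Q=\det\left[\begin{pmatrix}1&0\\0&0\end{pmatrix}+z\begin{pmatrix}1&0\\0&c\end{pmatrix}+w\begin{pmatrix}1+\xi/c&\gamma\\\gamma&1-\xi\end{pmatrix}\right].
\]
The last matrix has determinant $1-\xi$ and is positive semidefinite. So the sum has positive definite imaginary part and is invertible.
\end{proof}

\section{The noncompact case}\label{sec:noncompact}

We first prove that $\tilde\ell_q$ is stable, and then deduce Theorem \ref{thm:noncompact} by counting roots. For $q=\prod_k(x+w_k)$, the values $\tilde\ell_q(s^it^j)$ are given by \eqref{eq:moments} with the product replaced by
\begin{equation}\label{eq:Qtilde}
\prod_k\big(1+(1+w_k)s+w_kt\big)=\sum_re_r(w)\,(1+s)^{d-r}(s+t)^r.
\end{equation}
By linearity, $q=x^{d-r}$ corresponds to $(1+s)^{d-r}(s+t)^r$. One should think of this polynomial as having $d-r$ roots at $0$ and $r$ roots at $-\infty$.

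\subsection{Stability of the functional}

\begin{lemma}\label{lem:monomials}
Let $a,b>0$ and $0\le n\le d$. Then $\tilde\ell_{x^n}$ is stable, and its symbols have nonnegative coefficients.
\end{lemma}

\begin{proof}
By \eqref{eq:Qtilde}, the functional is nonnegative on monomials and satisfies the hypothesis of Lemma \ref{lem:symbols} with $r=d-n$. We fix $n$ and induct on $d$. For $d=n$ the functional is evaluation at $(1,0)$, which is stable. For $d>n$, Proposition \ref{prop:two}(3) gives
\[
\tilde\ell_{x^n}^{(d)}=\frac1{dA}\,\tilde\ell_{x^n}^{(d-1)}\circ\tilde\Omega,\qquad\tilde\Omega=A\partial_s+B\partial_t-(s+t)\partial_s\partial_t.
\]
If $l,m\ge1$ and $l+m=d$, then $\tilde\Omega[(X+s)^l(Y+t)^m]$ equals
\[
(X+s)^{l-1}(Y+t)^{m-1}\big(mBX+lAY+m(B-l)s+l(A-m)t\big).
\]
Here $B>l$ and $A>m$. For $X,Y\in\HH$ this is a product of $d-1$ factors of the kind in \eqref{eq:H}, so $\tilde\ell_{x^n}^{(d-1)}$ does not vanish on it. If $l$ or $m$ is zero, we get a positive multiple of a pure power, and the conclusion is the same. Lemma \ref{lem:symbols} completes the induction.
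\end{proof}

\begin{proposition}\label{prop:noncompact}
Let $a,b>0$ with $a-b\in\cW_{d-1}$. Then $\tilde\ell_q$ is stable for every $q\in\cP_d((-\infty,0))$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:split} we may assume $a=b$. Fix $l+m=d$ and put $\tilde S_q(X,Y)=\tilde\ell_q[(X+s)^l(Y+t)^m]$. By Lemma \ref{lem:symbols}, it suffices to show that $\tilde S_q$ is stable. Its coefficients are positive, and it equals $(-1)^mS(X,-Y)$, where $S$ is the corresponding symbol of $\ell_q$. So Proposition \ref{prop:grace} shows that $\tilde S_q(c,z)$ and $\tilde S_q(z,cz)$ are real-rooted for $c>0$. By Lemma \ref{lem:pencils}, only $\tilde S_q(z,c)$ remains.

Define a second functional $\Lambda$, which depends on $l$ and $m$ but not on $q$, by
\[
\Lambda(s^nt^j)=\frac{n!}{d!}\,l\ff im\ff j\,\omega_{ij},\qquad i=d-n-j.
\]
It vanishes in degrees less than $m$ and is positive on monomials of degree $m$. Let $q=\prod_k(x+w_k)$. We claim that
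\begin{equation}\label{eq:exchange}
\tilde S_q(X,Y)=X^lY^m\,\Lambda\bigg[\prod_{k=1}^d\Big(\Big(s+\frac1X\Big)+\frac{w_k}Y\Big(t+\frac YX\Big)\Big)\bigg].
\end{equation}
Indeed, the $k$-th factor is $s+(1+w_k)/X+w_kt/Y$. So the coefficient of $s^nt^j$ in the product is $X^{-i}Y^{-j}$ times the coefficient of $s^it^j$ in \eqref{eq:Qtilde}, and \eqref{eq:exchange} follows from \eqref{eq:moments}.

Comparing the terms of degree $r$ in $w$, we obtain
\[
\tilde S_{x^{d-r}}(X,Y)=X^lY^{m-r}\,\Lambda\Big[\Big(s+\frac1X\Big)^{d-r}\Big(t+\frac YX\Big)^r\Big].
\]
Set $X=1/\zeta$ and $Y=\zeta'/\zeta$. Up to a Laurent monomial, the symbol $\Lambda[(s+\zeta)^{d-r}(t+\zeta')^r]$ is then the homogenization of $\tilde S_{x^{d-r}}$, evaluated at $(h,X,Y)=(\zeta,1,\zeta')$. This is stable by Lemma \ref{lem:monomials}, (S3) and (S1). Hence $\Lambda$ is stable by Lemma \ref{lem:symbols}.

Now put $Y=c>0$ and $X\in-\HH$ in \eqref{eq:exchange}. Each factor has positive coefficients of $s$ and $t$, and constant term $(1+w_k)/X\in\HH$. Thus $\tilde S_q(X,c)\ne0$, and $\tilde S_q(z,c)$ is real-rooted.
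\end{proof}

\subsection{Location of the roots}

\begin{proof}[Proof of Theorem \ref{thm:noncompact}]
Suppose that $a-b\in\cW_{d-1}$. By continuity, replacing $(a,b)$ with $(a+\varepsilon,b+\varepsilon)$ if needed, we may assume that $b>0$, that $q$ has negative roots, and that no root $u_k$ of $p$ equals $0$ or $1$. Put $\epsilon_k=1$ if $u_k<0$ and $\epsilon_k=-1$ if $u_k>1$, and let $d_\pm$ be the number of $k$ with $\epsilon_k=\pm1$. Consider
\[
g(y,x)=\tilde\ell_q\Big[\prod_k\big(y+\epsilon_k(x-1)+|1-u_k|s+|u_k|t\big)\Big].
\]
By \eqref{eq:two}, $g(0,x)=\pm(p\jc q)(x)$. By Proposition \ref{prop:noncompact}, the monic polynomial $g(\cdot,x)$ has real roots $y_1(x)\ge\dots\ge y_d(x)$ for every real $x$.

At $x=1$ these roots are negative, since the coefficients are positive. As $|x|\to\infty$, they are the numbers $-\epsilon_kx+o(|x|)$ in some order. Therefore each of $y_1,\dots,y_{d_+}$ vanishes at some $x<1$, and each of $y_1,\dots,y_{d_-}$ vanishes at some $x>1$. Using (S4) to count multiplicities, we find that $p\jc q$ has $d_+$ roots in $(-\infty,1)$ and $d_-$ roots in $(1,\infty)$.

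None of these roots lies in $(0,1)$. To see this, note that $(-1)^{d_-}p$ is a nonnegative combination of the polynomials $x^i(1-x)^{d-i}$, and that $q$ has nonnegative coefficients. By \eqref{eq:bernstein}, every term of \eqref{eq:operator} then has the sign of $p$, or vanishes, at each point of $(0,1)$. The first term is $p$ itself, which has no roots there.

Conversely, suppose that $\nu=a-b\notin\cW_{d-1}$. Then $\nu<d-2$, and $\nu$ is not a nonnegative integer. By \eqref{eq:two},
\[
(x-1)^d\jc(x+1)^d=J_d^{B,A}(x-1).
\]
If this were real-rooted, then by \eqref{eq:J} so would be $\sum_j\binom dj\gamma_jz^j$, where $\gamma_j=B\ff{(d-j)}\nu\ff j$. Since $b+d-2>a>0$, the numbers $\gamma_{d-2},\gamma_{d-1},\gamma_d$ are nonzero, and
\[
\frac{\gamma_d}{\gamma_{d-1}}=\frac a{b+d-1}-1<\frac a{b+d-2}-1=\frac{\gamma_{d-1}}{\gamma_{d-2}}<0.
\]
Thus $\gamma_d\gamma_{d-2}>\gamma_{d-1}^2$, contrary to Newton's inequality.
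\end{proof}

\section{The compact case}\label{sec:compact}

The role of the monomials is now played by the polynomials $x^l(x-1)^m$, whose roots are at the two ends of $[0,1]$. This is where the condition $b\le1$ enters.

\subsection{An Appell polynomial}

Let $1\le l\le l'$ and $\kappa=d-l-l'\ge0$. With $(c)_n$ denoting the rising factorial, put
\begin{equation}\label{eq:F}
F(x,y)=\sum_{r+n\le l}\frac{(-l)_{r+n}(-l')_{r+n}}{r!\,n!\,(-B)_r(\kappa+1)_n}\,(xy)^r\big((1-x)(1-y)\big)^n.
\end{equation}
This is a terminating Appell series $F_4$. It is symmetric in $x$ and $y$, has degree $l$ in each, and depends continuously on $b\ge0$.

\begin{lemma}\label{lem:appell}
Let $m=d-l$ and $m'=d-l'$, and define
\begin{equation}\label{eq:Theta}
\Theta(X,Y)=\sum_{i,j}\frac{l\ff i\,{l'}\ff i}{i!\,B\ff i}\cdot\frac{m\ff j\,{m'}\ff j}{j!\,B\ff j}\cdot\frac{B\ff{(i+j)}}{d\ff{(i+j)}}\,X^iY^j.
\end{equation}
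Then $\Theta(-x,-y)$ is a positive multiple of $(1-y)^\kappa F(x,y)$. Moreover, if $\cJ$ denotes $\cL^{(-B,\kappa+1)}$ acting in $x$, then
\begin{equation}\label{eq:pde}
(x-y)(\cJ F-ll'F)=(1-b)\big(x(1-x)\partial_xF-y(1-y)\partial_yF\big).
\end{equation}
\end{lemma}

Equation \eqref{eq:pde} is a form of Burchnall's equation for $F_4$ \cite{Burchnall}. We include the short derivation.

\begin{proof}
By continuity we may take $b>0$. Let $T$ be the size of the intersection of a uniformly random $l$-subset of $\{1,\dots,d\}$ with a fixed $l'$-subset. Their complements meet in $T+\kappa$ points, so
\[
\E\left[\binom Ti\binom{T+\kappa}j\right]=\binom{l'}i\binom{m'}j\frac{l\ff im\ff j}{d\ff{(i+j)}}.
\]
Hence \eqref{eq:scalar} gives
\[
\Theta(-x,-y)=\E\sum_r\frac{T\ff r(T+\kappa)\ff r}{r!\,(-B)_r}\,(xy)^r(1-x)^{T-r}(1-y)^{T+\kappa-r}.
\]
The probability that $T=e$ is proportional to $(-l)_e(-l')_e/(e!\,(e+\kappa)!)$. Setting $n=T-r$ proves the first claim.

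Write $V=xy$ and $U=(1-x)(1-y)$, and let $f_{rn}$ be the coefficient of $V^rU^n$ in \eqref{eq:F}. With $e=r+n$, we have
\[
(r+1)(r-B)f_{r+1,n}=(n+1)(n+\kappa+1)f_{r,n+1}=(e-l)(e-l')f_{rn}.
\]
On the other hand, \eqref{eq:bernstein} gives
\begin{multline*}
\cJ(V^rU^n)=r(r-B-1)\,y\,V^{r-1}U^n\\
+n(n+\kappa)(1-y)V^rU^{n-1}-e(e+\kappa-B)V^rU^n.
\end{multline*}
Summing, we get
\begin{equation}\label{eq:pde2}
\cJ F=\sum_{r,n}\big(ll'+(b-1)(r+n)\big)f_{rn}V^rU^n.
\end{equation}
The operator $x(1-x)\partial_x-y(1-y)\partial_y$ multiplies $V^rU^n$ by $-(r+n)(x-y)$, and \eqref{eq:pde} follows.
\end{proof}

\begin{proposition}\label{prop:appell}
The polynomial $F$ is stable for $0\le b\le1$.
\end{proposition}

\begin{proof}
Let $\mathcal B$ be the set of $b\in[0,1]$ for which $F$ is stable. It is closed by (S1), since $F(0,1)=1$.

We check first that $0\in\mathcal B$. For $B=d-1$, the last quotient in \eqref{eq:Theta} is $(d-i-j)/d$. Therefore
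\[
\Theta=\frac1d\,\partial_h\Big[h^{d-l-m'}\prod_{i=1}^l(h+\xi_iX)\prod_{j=1}^{m'}(h+\xi_j'Y)\Big]_{h=1},
\]
where the $\xi_i$ and $\xi_j'$ are the roots of $J_l^{l',d-1}$ and $J_{m'}^{m,d-1}$. They are positive by Lemma \ref{lem:jacobi}. Since $\Theta(0,0)=1$, (S1) shows that $\Theta$ is stable. As $\Theta$ is real, $\Theta(-x,-y)$ and its factor $F$ are stable too.

It remains to show that $\mathcal B$ contains a neighborhood in $[0,1]$ of each of its points $b<1$. Fix such a point. We regard $F$ as a form of bidegree $(l,l)$ on $\mathbb P^1\times\mathbb P^1$, and claim that $F(\cdot,y)$ has $l$ distinct roots for every $y\in\R\cup\{\infty\}$.

\medskip
\noindent\textit{(i) The values $y=0,1,\infty$.}
We have
\[
F(x,0)={}_2F_1(-l,-l';\kappa+1;1-x),\qquad F(x,1)={}_2F_1(-l,-l';-B;x).
\]
Both have degree $l$ and solve hypergeometric equations, so their roots other than $0$ and $1$ are simple. The first does not vanish at $0$ or $1$. The second does not vanish at $0$, and its exponents at $1$ are $0$ and $l+l'-B\le1$.

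The coefficient of $y^l$ is $f(x)=\sum_{r+n=l}f_{rn}x^r(x-1)^n$, which does not vanish at $0$ or $1$. By \eqref{eq:pde2}, $\cJ f=l(l'+b-1)f$, so its finite roots are simple. Comparing leading terms shows that its degree is $l$ or $l'+b-1$. The degree is thus at least $l-1$, and a root at $\infty$ is simple as well. By symmetry, $F(x,\cdot)$ also has $l$ distinct roots for $x=0,1,\infty$.

\medskip
\noindent\textit{(ii) There are no horizontal or vertical lines in the zero set.}
Suppose that $F(\cdot,y_0)\equiv0$. Then $y_0\notin\{0,1,\infty\}$ by (i), and \eqref{eq:pde} gives $\partial_yF(\cdot,y_0)\equiv0$. So $y_0$ is a multiple root of $F(0,\cdot)$, contrary to (i). Vertical lines are excluded by symmetry.

\medskip
\noindent\textit{(iii) The remaining values of $y$.}
Let $y_0\in\R\setminus\{0,1\}$, and suppose that $F(\cdot,y_0)$ has a root $x_0$ of multiplicity $e\ge2$. By stability, $x_0\in\R\cup\{\infty\}$. By (S4), applied in the coordinate $-1/x$ if $x_0=\infty$, the polynomial $F(x_0,\cdot)$ has a multiple root at $y_0$. So $x_0\notin\{0,1,\infty\}$ by (i).

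The branches $x_i(y)$ in (S4) are nonconstant by (ii), and by stability they map nearby points of $\HH$ into the closed lower half-plane. Hence $\rho_i=-x_i'(y_0)>0$. In the coordinates $u=x-x_0$ and $v=y-y_0$, the lowest homogeneous part of $F$ is a nonzero multiple of
\[
\Phi(u,v)=\prod_{i=1}^e(u+\rho_iv).
\]
If $x_0\ne y_0$, the terms of degree $e-2$ in \eqref{eq:pde} give $\partial_u^2\Phi=0$, which is false. If $x_0=y_0$, the terms of degree $e-1$ give
\[
(u-v)\partial_u^2\Phi=(1-b)(\partial_u\Phi-\partial_v\Phi).
\]
At $(u,v)=(1,0)$ this reads $e(e-1)=(1-b)\big(e-\sum_i\rho_i\big)$. The right-hand side is less than $e$, which is again a contradiction. The claim is proved.

\medskip
By stability, the $l$ distinct roots lie in $\R\cup\{\infty\}$. Since $y$ ranges over a compact set, they remain real and distinct for all nearby values of $b$. For these values, $F$ has no zeros on $\HH\times(\R\cup\{\infty\})$. The number of roots of $F(x,\cdot)$ in $\HH$ is therefore locally constant in $x\in\HH$ and $b$. It is zero at the original value of $b$, so it is zero throughout.
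\end{proof}

\subsection{Stability of the functional}

\begin{proposition}\label{prop:compact}
Let $a>0$ and $0<b\le1$ with $a-b\in\cW_{d-1}$. Then $\ell_q$ is stable for every $q\in\cP_d((0,1))$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:split} we may assume $a=b$. Fix $l+m=d$ and put $\delta=x^l(x-1)^m$. By \eqref{eq:moments},
\[
\ell_\delta(s^it^j)=\omega_{ij}\,\frac{l\ff im\ff j}{d\ff{(i+j)}}.
\]
The symbol of $\ell_\delta$ with exponents $l'+m'=d$ is thus $X^{l'}Y^{m'}\Theta(1/X,1/Y)$, where $\Theta$ is given by \eqref{eq:Theta}. Using the symmetries of \eqref{eq:Theta}, we may assume that $l+l'\le d$ and $l\le l'$. If $l=0$, then $\Theta=(1+Y)^{m'}$. Otherwise, Lemma \ref{lem:appell} and Proposition \ref{prop:appell} apply. In either case $\Theta(-x,-y)$ is stable, and hence so is the symbol. By Lemma \ref{lem:symbols}, $\ell_\delta$ is stable.

Now let $q=\prod_k(x-v_k)$ and $S=\ell_q[(X+s)^l(Y+t)^m]$, for any $l+m=d$. The coefficients of $S$ are positive. Expanding both sides with \eqref{eq:moments} gives
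\[
S(z,cz)=c^m\,\ell_\delta\Big[\prod_{k=1}^d\Big(z+(1-v_k)s+\frac{v_k}c\,t\Big)\Big],
\]
which is real-rooted for $c>0$ because $\ell_\delta$ is stable. By Proposition \ref{prop:grace}, so are $S(z,c)$ and $S(c,z)$. Lemmas \ref{lem:pencils} and \ref{lem:symbols} finish the proof.
\end{proof}

\subsection{Location of the roots}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
Suppose that $b\le1$ and $a-b\in\cW_d$. By continuity we may assume that $b>0$ and $q\in\cP_d((0,1))$. Let $p\in\cP_d([0,1])$ have roots $u_k$. By \eqref{eq:two} and Proposition \ref{prop:compact}, $p\jc q$ is real-rooted. Its coefficients as a polynomial in $x-1$ are nonnegative, so its roots are at most $1$.

For the lower bound, we show that $\ell_q[(1-s)^i(1-t)^j]\ge0$. If $a=b$, the substitution $(s,t)\mapsto(1-t,1-s)$ commutes with $\cG$ and fixes the point $(1,0)$. By Proposition \ref{prop:two}(1), the quantity then equals $\ell_q(t^is^j)\ge0$. In general, \eqref{eq:split} and Lemma \ref{lem:jacobi} give $\Sigma[(1-t)^j]=\prod_n(1-\xi_nt)$ with $\xi_n\in(0,1]$. This is a nonnegative combination of powers of $1-t$, which reduces us to $a=b$. Consequently
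\[
(-1)^d(p\jc q)(x)=\ell_q\Big[\prod_k\big(-x+(1-u_k)(1-s)+u_k(1-t)\big)\Big]>0,\qquad x<0.
\]
This proves sufficiency in all three statements.

For necessity, let $b\ge0$ be arbitrary, and suppose that $\cP_d([0,1])$ is closed under $\jc$. By \eqref{eq:two} and \eqref{eq:J},
\[
(x-1)^d\jc(x-1)^d=\frac1{A\ff d}\sum_{j=0}^d\binom djB\ff{(d-j)}(a-b)\ff j\,x^{d-j}(x-1)^j.
\]
Every element of $\cP_d([0,1])$ has nonnegative coefficients in this basis, and $B\ff{(d-j)}>0$ for $j\ge1$. Hence $a-b\in\cW_d$, which completes (1).

Next let $b>0$ and $\delta=x^{d-1}(x-1)$. By \eqref{eq:operator} and \eqref{eq:bernstein},
\[
\delta\jc\delta=x^{d-2}\big(\alpha(1-x)+\beta x-x(1-x)\big),\qquad\alpha=\frac{(d-1)(A-1)}{dA},\quad\beta=\frac b{dA}.
\]
A root of the quadratic factor in $[0,1]$ satisfies $1=\alpha/x+\beta/(1-x)\ge(\sqrt\alpha+\sqrt\beta)^2$. Therefore
\begin{equation}\label{eq:necessary}
\sqrt b\le\sqrt{d(d+a-1)}-\sqrt{(d-1)(d+a-2)}.
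\end{equation}
For $a=b$ this is equivalent to $b(d+b-2)\le d-1$, that is, to $b\le1$. This proves (2). Finally, the right-hand side of \eqref{eq:necessary} tends to $1$ as $d\to\infty$, and $\bigcap_d\cW_d=\{0,1,2,\dots\}$. This proves (3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spaces}]
In \eqref{eq:expected} we have $a-b=\m_1/\m_3$. By the classification of symmetric spaces \cite[Chapter X]{Helgason}, this ratio is an integer, apart from the value $4/3$ in rank two. So it always lies in $\cW_d\subset\cW_{d-1}$, and Theorem \ref{thm:noncompact} settles the noncompact case. The classification also shows that $\m_2<\m_3$, that is, $b\le1$, unless the multiplicities are $(0,1,1)$ or $(0,2,2)$. These give $a=b=2$ and $a=b=3/2$. Now apply parts (1) and (2) of Theorem \ref{thm:compact}.
\end{proof}

\section{Further perspectives}\label{sec:further}

\subsection{Heat flow and mean curvature}

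The heat flow associated with $\jc$ is $p_t=e^{-2t\cL_d}p$, which is the convolution of $p$ with $e^{-2t\cL_d}x^d$. Suppose that the roots $x_i=\sin^2r_i$ of $p_t$ are distinct and lie in $(0,1)$. They satisfy $\dot x_i=2(\cL p_t)(x_i)/p_t'(x_i)$, or equivalently
\[
\dot r_i=(a-b)\cot r_i+2b\cot2r_i+\sum_{j\ne i}\big(\cot(r_i-r_j)+\cot(r_i+r_j)\big).
\]
This is $1/\m_3$ times the gradient of the logarithm of \eqref{eq:vol} when
\begin{equation}\label{eq:frozen}
a=\frac{\m_1+\m_2}{\m_3},\qquad b=\frac{\m_2}{\m_3}.
\end{equation}
By Pacini's formula \cite{Pacini}, used in the flat case in \cite{CM}, the flow then describes $K$-orbits expanding by mean curvature. The noncompact case is the same, with hyperbolic functions and with $t$ reversed.

The parameters \eqref{eq:frozen} are also the limits of those in \eqref{eq:expected} when the multiplicities tend to infinity at a common rate. This is the freezing limit, which Gorin and Marcus related to finite free convolution in type $A$ \cite{GorinMarcus}. Every symmetric space in Corollary \ref{cor:spaces} has $\m_2\le\m_3$. Hence the convolution with parameters \eqref{eq:frozen} preserves the appropriate set of roots in both geometries, and the compact symplectic spaces are no longer exceptions.

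\subsection{Multiplier sequences}

An operator $T$ on $\R_d[x]$ that is diagonal in the Jacobi basis is convolution with $Tx^d$. Our theorems therefore give tests in the style of P\'olya and Schur. Normalize $T$ so that $Tx^d$ is monic of degree $d$. If $a-b\in\cW_{d-1}$, then $T$ preserves $\cP_d((-\infty,0])$ if and only if $Tx^d$ belongs to this set. If $b\le1$ and $a-b\in\cW_d$, the same holds for $\cP_d([0,1])$. The first test covers all Gegenbauer expansions, and the second includes Legendre expansions.

\subsection{Remaining cases}

Three questions are not settled here. First, we do not determine when $\cP_d((-\infty,0])$ is closed under $\jc$ for $a-b\notin\cW_{d-1}$, since the counterexample in Theorem \ref{thm:noncompact} has one factor with roots at $1$. Second, for fixed $d$ and $a>b>1$, we have only the necessary conditions $a-b\in\cW_d$ and \eqref{eq:necessary} in the compact case. Third, our methods rely on encoding a point of the Weyl chamber as the roots of one polynomial, and they do not apply to exceptional root systems.

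\end{document}
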